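\documentclass{ifacconf}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newcommand\rk{{\rm rank\,}}
\newcommand\im{{\rm Im\,}}
\newcommand\Dd{{\rm D}}

\begin{document}
\begin{frontmatter}
\title{A short proof of the singular perturbation approximation for index-1 nonlinear DAEs with involutive kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns smooth differential-algebraic equations (DAEs) $E(x)\dot x=F(x)$ near a point of the constraint set around which $E$ has constant rank. Chen and Trenn showed that such a DAE is locally equivalent to the index-1 nonlinear Weierstrass form \textbf{(INWF)} exactly when it has index 1 and $\ker E$ is involutive. They deduced that its solutions after a jump are then limits of solutions of a singularly perturbed system, at positive times and while the solutions stay in the domain of the equivalence. We give a shorter proof. First, we solve the DAE for all of its unknowns at once and read the whole transformation to the \textbf{(INWF)} from one identity, without separating the differential equations from the algebraic ones. Then we obtain the convergence from an exact formula and continuity. Finally, we carry out the construction for an electric circuit.
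\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:1}
Let $X\subseteq\mathbb R^n$ be open, and let $E:X\to\mathbb R^{n\times n}$ and $F:X\to\mathbb R^n$ be smooth. They define the differential-algebraic equation (DAE)
\begin{equation}\label{Eq:DAE}
\Xi:\ E(x)\dot x=F(x).
\end{equation}
Every solution of $\Xi$ lies in the constraint set
$$
M=\{x\in X\,|\,F(x)\in\im E(x)\}.
$$
An initial value $x_0^-\notin M$ must therefore jump to some $x_0^+\in M$ before a solution can start. One would like to identify $x_0^+$, and to find an ordinary differential equation (ODE) that approximates both the jump and the subsequent motion.

For regular linear DAEs, the jump is given by the consistency projector of \cite{LT09}, and an approximating ODE appears in \cite{MWW15}. For semi-explicit DAEs with a stable boundary layer, the classical tool is Tikhonov's theorem (see \cite{Kh02}). \cite{CT21} treat equation (\ref{Eq:DAE}) under constant rank assumptions, when the index is 1 and $\ker E$ is involutive. Their result has two parts. Locally, $\Xi$ can be transformed into a decoupled normal form, the \textbf{(INWF)}. Any such transformation then yields a projector $x_0^-\mapsto x_0^+$ and a perturbed ODE, whose solutions from $x_0^-$ converge for $t>0$ to the solution of $\Xi$ from $x_0^+$. Jumps are studied further in \cite{CT22}. Normal forms of higher index, and the role of involutivity in the equivalence to semi-explicit DAEs, are treated in \cite{CR21}.

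Our aim is a shorter proof of both parts. Most of the work in \cite{CT21} goes into the normal form, which is reached by a chain of transformations, beginning with a splitting of the equations into differential and algebraic ones. We do not split the equations. In Frobenius coordinates, the definition of index 1 gives directly the hypothesis of the implicit function theorem for the full system. Expanding the system about the resulting solution displays the entire transformation at once.

The tools are classical. The use of the Frobenius theorem and of Hadamard's formula (the fundamental theorem of calculus along a segment) is shared with \cite{CT21}. Solving jointly for the derivatives of the differential variables and for the algebraic variables is the standard decoupling step of the projector-based theory, see \cite{GM86} and \cite{LMT13}. Our observation is that this step, followed by Hadamard's formula, already gives the equivalence on a full neighborhood, including the points outside $M$ where jumps start.

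Section~\ref{sec:2} fixes the definitions. The normal form is proved in Section~\ref{sec:3} and the approximation in Section~\ref{sec:4}. Section~\ref{sec:5} contains an example, and Section~\ref{sec:6} concludes.

\section{Notations and preliminaries}\label{sec:2}
Smooth means $\mathcal C^\infty$, and neighborhoods are open. We write $\Dd$ for the Jacobian, $G_u$ for the partial Jacobian of $G$ with respect to $u$, and $(a,b)$ for two stacked column vectors. A solution on $I=(0,T)$, $0<T\le\infty$, is a $\mathcal C^1$-curve satisfying the equation. It \emph{starts from} $x_0$ if it tends to $x_0$ as $t\to0^+$.

A distribution is \emph{involutive} if its smooth sections are closed under the Lie bracket. Apart from the implicit function theorem and uniqueness for smooth ODEs, we quote only the Frobenius theorem (Theorem 19.12 of \cite{Lee13}): \emph{for a smooth involutive distribution of constant rank $n-r$ on an open subset of $\mathbb R^n$, each point is the origin of smooth local coordinates $(u,v)\in\mathbb R^r\times\mathbb R^{n-r}$ in which the distribution is spanned by $\partial/\partial v_1,\dots,\partial/\partial v_{n-r}$.}

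The notions defined in this and the next two sections are those used in \cite{CT21}.

\begin{defn}[external equivalence]
The DAE $\Xi$ is \emph{ex-equivalent} on an open set $V\subseteq X$ to $\tilde E(\xi)\dot\xi=\tilde F(\xi)$ via $(Q,\psi)$ if $Q:V\to GL(n,\mathbb R)$ is smooth, $\psi:V\to\psi(V)$ is a diffeomorphism, and
\begin{equation}\label{Eq:ex}
QE=(\tilde E\circ\psi)\,\Dd\psi,\qquad QF=\tilde F\circ\psi .
\end{equation}
\end{defn}

The \emph{residual} of a smooth curve $x(\cdot)$ is $\rho=F(x)-E(x)\dot x$. The equations
\begin{equation}\label{Eq:array}
\rho(0)=0,\qquad \dot\rho(0)=0
\end{equation}
involve only $x(0)$, $x'=\dot x(0)$ and $x''=\ddot x(0)$. They form the first order \emph{differential array} of $\Xi$ at the point $x(0)$.

\begin{defn}[index-1]\label{Def:index}
The DAE $\Xi$ is of \emph{index-1 at} $x_p\in M$ if the array at $x_p$ determines $x'$, i.e., it has a solution $(x',x'')$ and all its solutions have the same $x'$. We allow the trivial case of invertible $E$.
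\end{defn}

This property is invariant under ex-equivalence. Indeed, by (\ref{Eq:ex}) the residual of $\psi\circ x$ is $Q(x)\rho$, which satisfies (\ref{Eq:array}) exactly when $\rho$ does, and the velocities are related by the invertible matrix $\Dd\psi$.

\begin{rem}
\cite{CT21} impose a condition \textbf{(CR)}, which asks for $\rk E$ and two further ranks to be constant. We use only the first requirement. Under \textbf{(CR)}, they treat index-1 and geometric index-1 as interchangeable. The latter says that one reduction step leaves an ODE, i.e., that on $M$ the system
\begin{equation}\label{Eq:red}
E(x)x'=F(x),\qquad \Dd F_2(x)x'=0
\end{equation}
has exactly one solution $x'$. Here $F_2=Q_2F$, with $Q_2$ smooth and $\ker Q_2=\im E$. To see that the two notions agree, differentiate $Q_2\rho=F_2$. If $\rho(0)=0$, this gives $Q_2\dot\rho(0)=\Dd F_2\,x'$. Varying $x''$ changes $\dot\rho(0)$ by an arbitrary element of $\im E$. So $x'$ extends to a solution of (\ref{Eq:array}) exactly when it solves (\ref{Eq:red}).
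\end{rem}

\section{Index-1 nonlinear Weierstrass form from one identity}\label{sec:3}
\begin{defn}[normal form]
The \emph{index-1 nonlinear Weierstrass form} \textbf{(INWF)} is the DAE
\begin{equation}\label{Eq:inwf}
\dot\xi_1=F^*(\xi_1),\qquad 0=\xi_2
\end{equation}
on an open subset of $X_1\times\mathbb R^{n-r}$, where $X_1\subseteq\mathbb R^r$ is open and $F^*:X_1\to\mathbb R^r$ is smooth.
\end{defn}

With $\psi=(\psi_1,\psi_2)$, ex-equivalence to (\ref{Eq:inwf}) means
\begin{equation}\label{Eq:goal}
QE=\begin{bmatrix}\Dd\psi_1\\0\end{bmatrix},\qquad
QF=\begin{bmatrix}F^*\circ\psi_1\\ \psi_2\end{bmatrix}.
\end{equation}
In particular, it implies $M\cap V=\{\psi_2=0\}$.

\begin{thm}\label{Thm:inwf}
Let $x_p\in M$, and let $\rk E=r$ be constant near $x_p$. Then $\Xi$ is ex-equivalent to the \textbf{(INWF)} on some neighborhood $V$ of $x_p$ if and only if $\Xi$ is of index-1 at $x_p$ and $\ker E$ is involutive near $x_p$. In that case, $\Xi$ is of index-1 at every point of $M\cap V$.
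\end{thm}

\begin{pf}
\emph{Only if.} By (\ref{Eq:goal}), $\ker E=\ker\Dd\psi_1$, which is involutive. At a point with $\xi_2=0$, the array of (\ref{Eq:inwf}) reads $\xi_1'=F^*$, $\xi_2'=0$, $\xi_1''=\Dd F^*\xi_1'$, and so it determines $\xi'$. By invariance, $\Xi$ is of index-1 at every point of $M\cap V$.

\emph{If.} Pass to Frobenius coordinates $(u,v)$ for $\ker E$, centered at $x_p$. In them $E=[B\ \ 0]$, where $B(u,v)\in\mathbb R^{n\times r}$ is injective. Thus $\Xi$ reads $G(u,\dot u,v)=0$, with
$$
G(u,p,v)=F(u,v)-B(u,v)p,
$$
and its array at $x_p$ is
$$
G(0,u',0)=0,\qquad G_uu'-Bu''+G_vv'=0 .
$$
Fix a solution of the array, put $p_0=u'$, and evaluate the matrices at $(u,p,v)=(0,p_0,0)$. If $Ba+G_vb=0$, then replacing $(u'',v')$ by $(u''-a,v'+b)$ gives another solution. Hence $b=0$ by index-1, and then $a=0$. So the square matrix $[B\ \ G_v]$ is invertible at this point.

The Jacobian of $G$ with respect to $(p,v)$ is $[-B\ \ G_v]$. The implicit function theorem therefore gives smooth maps $f,h$ near $u=0$ with
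$$
G(u,f(u),h(u))=0,\qquad f(0)=p_0,\quad h(0)=0 .
$$
For $(u,v)$ near the origin, define the smooth matrix
$$
C(u,v)=\int_0^1G_v\big(u,f(u),h(u)+s(v-h(u))\big)\,{\rm d}s .
$$
The fundamental theorem of calculus gives $G(u,f(u),v)=C(u,v)(v-h(u))$, that is,
\begin{equation}\label{Eq:key}
F-B\dot u=[B\ \ C]\begin{bmatrix}f(u)-\dot u\\ v-h(u)\end{bmatrix}
\quad\text{for all }\dot u\in\mathbb R^r.
\end{equation}
At $x_p$ we have $[B\ \ C]=[B\ \ G_v]$, so $[B\ \ C]$ is invertible near $x_p$. Now (\ref{Eq:key}) is exactly (\ref{Eq:goal}) with
$$
Q=[B\ \ C]^{-1},\quad \psi(u,v)=(u,v-h(u)),\quad F^*=f,
$$
and $\psi$ has the smooth inverse $\xi\mapsto(\xi_1,\xi_2+h(\xi_1))$.
\end{pf}

\begin{rem}
The proof in \cite{CT21} first compresses the rows of $E$ by a smooth matrix, and then draws on \textbf{(CR)} and the index to invert a matrix built from the two groups of equations. It relates the nonzero rows to the Frobenius coordinates by a second matrix, and makes the constraint functions into coordinates by the inverse function theorem. After rewriting the system, it normalizes and decouples the differential equations by a third matrix. Identity (\ref{Eq:key}) replaces these successive transformations, because its single factor $[B\ \ C]$ separates, normalizes and decouples the equations simultaneously.
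\end{rem}

\begin{defn}[nonlinear consistency projector]
Let $(Q,\psi)$ satisfy (\ref{Eq:goal}) on $V$. For $x\in V$ with $(\psi_1(x),0)\in\psi(V)$, put
$$
\Omega_{E,F}(x)=\psi^{-1}(\psi_1(x),0)\in M\cap V .
$$
\end{defn}

One can always shrink $V$ around $x_p$ so that $\psi(V)=X_1\times X_2$, with $X_2$ a ball centered at $0$. Then $\Omega_{E,F}$ is defined on all of $V$. For the pair constructed above, it is the map $(u,v)\mapsto(u,h(u))$.

\section{Approximation by a singularly perturbed system}\label{sec:4}
In this section, $(Q,\psi)$ is any pair satisfying (\ref{Eq:goal}). It need not be the one constructed in Section~\ref{sec:3}.

\begin{defn}[perturbed system]
For $\epsilon>0$, set
$$
E_\epsilon=E-\epsilon\,Q^{-1}\begin{bmatrix}0\\ \Dd\psi_2\end{bmatrix}
=Q^{-1}\begin{bmatrix}I_r&0\\0&-\epsilon I_{n-r}\end{bmatrix}\Dd\psi .
$$
This matrix is invertible on $V$, where it defines the ODE
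$$
\Xi_\epsilon:\ \dot x=E_\epsilon(x)^{-1}F(x).
$$
\end{defn}

\begin{thm}\label{Thm:main}
Let $\Xi$ be of index-1 at $x_p\in M$, and let $\rk E$ be constant and $\ker E$ involutive near $x_p$. Then $\Xi$ is ex-equivalent to the \textbf{(INWF)} on a neighborhood $V$ of $x_p$ via some $(Q,\psi)$. For any such $V,Q,\psi$, let $x_0^-\in V$ and $x_0^+=\Omega_{E,F}(x_0^-)$. Let $I=(0,T)$, let $x:I\to V$ solve $\Xi$ starting from $x_0^+$, and for small $\epsilon>0$ let $\bar x(\cdot,\epsilon):I\to V$ solve $\Xi_\epsilon$ starting from $x_0^-$. Then, for every $t\in I$,
\begin{equation}\label{Eq:exact}
\psi(\bar x(t,\epsilon))=\psi(x(t))+e^{-t/\epsilon}\big(0,\psi_2(x_0^-)\big)
\end{equation}
and
\begin{equation}\label{Eq:conv}
\lim_{\epsilon\to0^+}\|\bar x(t,\epsilon)-x(t)\|=0 .
\end{equation}
\end{thm}

\begin{pf}
The first assertion is Theorem~\ref{Thm:inwf}. Multiply $E_\epsilon\dot x=F$ by $Q$ and put $\xi=\psi(x)$. By (\ref{Eq:goal}), the result is
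$$
\dot\xi_1=F^*(\xi_1),\qquad -\epsilon\dot\xi_2=\xi_2,
$$
and $\Xi$ is the case $\epsilon=0$. The $\xi_1$-components of $\bar x$ and $x$ solve the same smooth ODE from the same value $\psi_1(x_0^-)=\psi_1(x_0^+)$, so they coincide. Their $\xi_2$-components are $e^{-t/\epsilon}\psi_2(x_0^-)$ and $0$, respectively. This proves (\ref{Eq:exact}), and (\ref{Eq:conv}) follows from the continuity of $\psi^{-1}$ at $\psi(x(t))$.
\end{pf}

The explicit solution of the fast equation is also the basis of the argument in \cite{CT21}. The auxiliary ODE, the error equation and the Lipschitz bound for $\psi^{-1}$ used there are not needed.

\begin{rem}
The convergence is uniform on each compact set $K\subset I$, since $\psi^{-1}$ is uniformly continuous on a compact set containing $\psi(x(K))$ in its interior. Suppose in addition that $\psi(V)=X_1\times X_2$, with $X_2$ a ball centered at $0$. Then the right-hand side of (\ref{Eq:exact}) stays in $\psi(V)$, so (\ref{Eq:exact}) defines the solution $\bar x(\cdot,\epsilon)$ on all of $I$ for every $\epsilon>0$. Moreover, for fixed $\tau>0$,
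$$
\lim_{\epsilon\to0^+}\bar x(\epsilon\tau,\epsilon)=\psi^{-1}\big(\psi_1(x_0^-),e^{-\tau}\psi_2(x_0^-)\big).
$$
On the fast time scale, the jump is thus a path from $x_0^-$ to $x_0^+$ tangent to $\ker E$.
\end{rem}

\section{Circuit example}\label{sec:5}
The circuit in Section 5 of \cite{CT21} has a capacitor, a nonlinear resistor and a controlled current source. With state $\eta\in\mathbb R^3$, its model is
$$
\begin{bmatrix}0&-\eta_2&1\\0&0&0\\0&0&0\end{bmatrix}\dot\eta=
\begin{bmatrix}\eta_1\\ \eta_2+\eta_3\\ \eta_1-\eta_2^2-2\eta_2\end{bmatrix}.
$$
Frobenius coordinates at the origin are $u=\eta_3-\eta_2^2/2$ and $v=(\eta_1,\eta_2)$. In them,
$$
G=\big(v_1-p,\ \ u+v_2+\tfrac12v_2^2,\ \ v_1-v_2^2-2v_2\big).
$$
Solving $G=0$ for $(p,v)$ gives
$$
f(u)=-2u,\qquad h(u)=\big(-2u,\ \sqrt{1-2u}-1\big).
$$
The factor in (\ref{Eq:key}) is
$$
[B\ \ C]=\begin{bmatrix}1&1&0\\0&0&\kappa\\0&1&-2\kappa\end{bmatrix},\quad
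\kappa=\frac{1+v_2+\sqrt{1-2u}}{2},
$$
which is invertible on $V=\{u<\frac12,\ v_2>-1\}$.

The point $\eta_0^-=(0,0,0.1)$ has $u=0.1$, so it jumps to
$$
\eta_0^+=\big(-0.2,\ \sqrt{0.8}-1,\ 1-\sqrt{0.8}\big).
$$
This agrees with the value $(-0.2,-0.1056,0.1056)$ reported in \cite{CT21}. Our pair $(Q,\psi)$ differs from theirs, and Theorem~\ref{Thm:main} covers both. For ours, with $u(t)=0.1e^{-2t}$, formula (\ref{Eq:exact}) becomes
\begin{align*}
\bar\eta_1&=-2u(t)+0.2\,e^{-t/\epsilon},\\
\bar\eta_2&=\sqrt{1-2u(t)}-1+(1-\sqrt{0.8})\,e^{-t/\epsilon},\\
\bar\eta_3&=u(t)+\tfrac12\bar\eta_2^{\,2}.
\end{align*}
Deleting the terms in $e^{-t/\epsilon}$ gives the solution of the DAE starting from $\eta_0^+$.

\section{Conclusions}\label{sec:6}
We have reproved the local normal form and approximation theorems of Chen and Trenn for smooth index-1 DAEs with $\rk E$ constant and $\ker E$ involutive. In Frobenius coordinates, one application of the implicit function theorem gives the reduced dynamics $f$ and the graph $v=h(u)$ onto which the state jumps. One integral then gives the matrix of the equivalence. In the resulting coordinates, the perturbed solution and the DAE solution differ by an explicit exponential term, which tends to zero with $\epsilon$ at each positive time.

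\end{document}
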